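\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\parab}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\rms}[1]{\|#1\|_{\E}}
\allowdisplaybreaks

\begin{document}

\title{Tight Local Loss Bounds for Federated Learning\\ under Time-Varying Data Movement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When fog devices offload or discard training data, their local losses, batch sizes and aggregation weights change over time. Wang et al.\ bounded the loss of each device's current model in this setting, but their bound grows exponentially with the aggregation period and does not track these changes. We determine the worst case of this loss over $\beta$-smooth convex problems, up to universal constant factors, for every schedule of period lengths, step sizes at most $1/\beta$, weights, gradient divergences, biases and noise levels. The answer is the value of an explicit water-filling problem. It implies the bound of Wang et al.\ up to a constant, and it replaces the exponential dependence on the period by a linear one. It also shows that the mean-square divergence used in existing analyses of local SGD can overstate the error by a factor nearly equal to the number of aggregations. As a special case, the best known rates for local SGD under bounded gradient divergence hold for the last model, even if the data is redistributed in every period.
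\end{abstract}

\section{Introduction}
Vehicles, phones and industrial sensors increasingly train shared models by federated learning \cite{mcmahan}: each device takes several gradient steps on its own data, and a server periodically averages the results. These devices differ widely in computing power. A weak device may therefore hand its data to a stronger neighbor, or drop some of it.

Wang, Ruan, Tu, Wagle, Brinton and Joe-Wong \cite{fog} proposed choosing such data movement by minimizing a sum of resource costs and model errors. Since devices use their models while training continues, the relevant error is the global loss of the \emph{current local model} of each device. Theorem~1 of \cite{fog} bounds this quantity from above. An optimizer that relies on a loose bound, however, will spend resources to avoid errors that cannot occur.

This leads to the question that we study: \emph{How much loss can a given data movement schedule cause at a given device and time?} We answer it up to universal constants.

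\subsection{Sources of Error under Data Movement}
Moving data affects a model in three ways.

\parab{Drift.} Offloading changes the mixture of data at a device, and hence how far its model strays from the others between aggregations. Averaging cancels only part of this displacement.

\parab{Bias.} After data is discarded or reweighted, the local losses need not average to the global loss.

\parab{Sampling noise.} A device with few datapoints has noisy gradients. The noise enters the average directly, and it also creates drift.

\smallskip
Later training partly repairs each of these errors, so their cost depends on when they occur as well as where.

\subsection{Outline and Summary of Contributions}
After reviewing earlier results in Section~\ref{sec:related}, we make the following contributions.

\parab{Characterizing the local loss} (Section~\ref{sec:model}). Theorem~\ref{thm:main} gives matching upper and lower bounds for each schedule separately. It covers every local and aggregated model at every time. It needs no Lipschitz constant, no averaging over time and no bound on the iterates.

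\parab{Comparing with earlier bounds} (Section~\ref{sec:compare}). We give a closed form for constant step sizes (Corollary~\ref{cor:closed}) and recover Theorem~1 of \cite{fog} up to a constant (Corollary~\ref{cor:old}). We also extend the rates of \cite{wps,patel26} to the last model under moving data (Corollary~\ref{cor:decay}).

\parab{Pricing data movement} (Section~\ref{sec:price}). We show that the mean-square divergence does not determine the error, and that the tight error cost is convex in the batch sizes for fixed aggregation weights (Corollary~\ref{cor:convex}).

\section{Related Work}\label{sec:related}
Our result connects two lines of research: (i) convergence bounds for federated learning, and (ii) last-iterate bounds for gradient methods.

\subsection{Federated Learning and Offloading}
The analysis of \cite{fog} builds on \cite{adaptive}, which compares the devices with a centralized trajectory restarted at each aggregation. We use that trajectory too, along with the virtual average of \cite{stich}. Later work on offloading, such as \cite{sampling,han}, gives upper bounds that allow time-varying heterogeneity.

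The sharpest convex results concern fixed local losses. Under uniformly bounded gradient divergence, Woodworth, Patel and Srebro \cite{wps} bound the loss of an averaged iterate. Patel et al.\ \cite{patel26} add a complementary bound by comparison with single-machine SGD, a viewpoint that we also take for long periods. Lower bounds for local SGD appear in \cite{homog,wps,glasgow,patel24,patel26}. From \cite{homog,glasgow} we borrow the idea that a change in curvature turns centered perturbations into a systematic displacement.

These results describe the whole network by a few constants. Ours retains the dependence on each device and each period, and is tight in that dependence. We know of no earlier characterization of this kind.

\subsection{Last-Iterate Analysis}
Zamani and Glineur \cite{zamani} and Liu and Zhou \cite{liu} bound the last iterate by means of a moving comparison point. For a single machine with unbiased gradients, Grimmer and Shen \cite{grimmer} found the exact worst case of SGD. Condat and Richt\'arik \cite{condat} did so for proximal SGD, allowing time-varying noise. These two papers are the closest to ours in method. We take from them the Moreau envelope with a parameter proportional to the remaining training time, which is an interpretation in \cite{grimmer} and the potential itself in \cite{condat}. We also use their separable instances built from Huber functions, whose role as worst cases goes back to \cite{drori}.

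Drift and bias require two further steps. For the upper bound, we share the envelope parameter among devices and periods as a budget. For the lower bound, one coordinate per perturbation no longer suffices, and we group perturbations across devices and periods. The resulting split into first and second moments parallels Holmstedt's formula for the norm of $L^1+L^2$ \cite{holmstedt}.

\section{Model and Local Loss Bound}\label{sec:model}
We describe the training process (Section~\ref{sec:train}) and the effect of data movement on it (Section~\ref{sec:move}), and then state the main result (Section~\ref{sec:bound}). We write $X\lesssim Y$ when $X\le CY$ for a universal constant $C$.

\subsection{Training Model}\label{sec:train}
There are $n$ devices and $N$ periods. Period $k$ has $\tau_k\ge1$ slots, a step size $\eta_k\in(0,1/\beta]$, and weights $p_{kj}\ge0$ with $\sum_jp_{kj}=1$. Each device $j$ starts the period from the last aggregate, $w_j(0)=w^{k-1}$, and
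\begin{equation}\label{eq:update}
w_j(s)=w_j(s-1)-\eta_k\big(\nabla L_{kjs}(w_j(s-1))+\xi_{kjs}\big),\quad s=1,\dots,\tau_k,
\qquad w^k=\sum_jp_{kj}w_j(\tau_k).
\end{equation}
Here $L_{kjs}$ is the loss of the data assigned to device $j$ in slot $s$, fixed before training, and $\xi_{kjs}$ is sampling noise. The global loss $L$ and all $L_{kjs}$ are convex and $\beta$-smooth on a Euclidean space. We assume that $L$ has a minimizer $w^\star$ with $\|w^0-w^\star\|\le B$, and write $L^\star=L(w^\star)$.

\subsection{Data Movement Model}\label{sec:move}
\subsubsection{Divergence, bias and noise}
For all $k,j,s$ and $w$, we assume
\begin{equation}\label{eq:div}
\|\nabla L_{kjs}(w)-\nabla L(w)\|\le\delta_{kj},\qquad
\Big\|\sum_jp_{kj}\nabla L_{kjs}(w)-\nabla L(w)\Big\|\le b_k .
\end{equation}
Given the past, the noises in a slot are independent across devices, have mean zero, and have second moments at most $\sigma_{kj}^2$. Batches of at least $G_{kj}$ independent samples, each with gradient variance at most $\sigma^2$, give $\sigma_{kj}^2=\sigma^2/G_{kj}$. Alternatively, one may take $L_{kjs}$ to be the loss of the batch itself and set $\sigma_{kj}=0$.

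We normalize the bounds so that, for each $k$,
\begin{equation}\label{eq:norm}
\text{none of the numbers } b_k,\ p_{k1}\delta_{k1},\dots,p_{kn}\delta_{kn}\text{ exceeds the sum of the others.}
\end{equation}
This loses nothing. If one of them is too large, the triangle inequality lets us lower it to the sum of the others without changing the set of problems that satisfy \eqref{eq:div}.

We call $(\tau_k,\eta_k,p_{kj},\delta_{kj},b_k,\sigma_{kj})_{k,j}$ a \emph{schedule}. Its \emph{worst-case loss} $\cW$ is the supremum of $\E L(w^N)-L^\star$ over all problems, in all dimensions, that meet the assumptions above.

\subsubsection{Local models}
The model of device $i$ after $s\ge1$ slots of period $K+1$ is the output $w^N$ of a truncated schedule: take $N=K+1$, $\tau_N=s$, $p_{Ni}=1$ and $b_N=\delta_{Ni}$. A result for all schedules therefore covers every local model at every time.

\subsection{Worst-Case Loss of a Schedule}\label{sec:bound}
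Define
\[
\gamma_k=\eta_k\tau_k,\qquad \theta_k=\min\{1,\beta\eta_k(\tau_k-1)\},\qquad
u_k=\frac1\beta+\sum_{l>k}\gamma_l,\qquad
\Lambda_k(x)=\ln\frac{x+u_{k-1}}{x+u_k}.
\]
Thus $u_k$ measures the training time left after period $k$, and $\theta_k$ measures how much drift can survive the averaging. An \emph{allocation} is an array $a=(a_{kj})$ of nonnegative numbers, with $1\le k\le N$ and $0\le j\le n$. It is \emph{feasible} if
\begin{equation}\label{eq:budget}
\sum_{l\ge k}\bar a_l\le u_k\quad(k=1,\dots,N),\qquad\text{where }\ \bar a_l=a_{l0}+\theta_l\sum_{j=1}^np_{lj}a_{lj}.
\end{equation}
The cost of period $k$ is
\begin{equation}\label{eq:cost}
E_k(a)=\underbrace{\frac{(\gamma_kb_k)^2}{a_{k0}+\gamma_k}}_{\text{bias}}
+\underbrace{\eta_k\Lambda_k(0)\sum_{j=1}^np_{kj}^2\sigma_{kj}^2}_{\text{averaged noise}}
+\underbrace{\theta_k\sum_{j=1}^n\frac{p_{kj}(\gamma_k\delta_{kj})^2}{a_{kj}+u_{k-1}}}_{\text{divergence drift}}
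+\underbrace{\theta_k\eta_k\sum_{j=1}^np_{kj}\sigma_{kj}^2\Lambda_k(a_{kj})}_{\text{noise drift}} .
\end{equation}

\begin{theorem}[Tight bound on local loss]\label{thm:main}
There are universal constants $0<c\le C$ such that, for every schedule and all $\beta,B>0$,
\[
c\,\cE\le\cW\le C\,\cE,\qquad\text{where}\qquad
\cE=\frac{B^2}{u_0}+\min_{a\ \mathrm{feasible}}\ \sum_{k=1}^NE_k(a).
\]
The upper bound does not need \eqref{eq:norm}. The lower bound holds already for Lipschitz local losses that change only at aggregations and differ from $L$ by linear functions.
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:upper} proves the upper bound. There we follow a Moreau envelope of $L$, whose parameter falls with each gradient step and may be raised by about $\bar a_k$ to absorb the displacement in period $k$. Appendix~\ref{app:lower} proves the lower bound. There we solve a water-filling problem on each dyadic range of $u_k$, and use the water level to decide which perturbations should share a coordinate.
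\end{IEEEproof}

The allocation chooses between two prices for drift. With $a_{kj}=0$, a device pays for the \emph{second moment} $p_{kj}\delta_{kj}^2$, discounted by the remaining time. If it uses an amount $x=\theta_kp_{kj}a_{kj}$ of the budget \eqref{eq:budget}, it pays at most $(\theta_k\gamma_kp_{kj}\delta_{kj})^2/x$, which depends on the \emph{first moment} $p_{kj}\delta_{kj}$. The budget is best spent on devices with small weight and unusual data.

\section{Analysis of the Bound}
We now evaluate Theorem~\ref{thm:main} in the settings of earlier work (Section~\ref{sec:compare}) and discuss its use as an error cost (Section~\ref{sec:price}).

\subsection{Comparison with Earlier Bounds}\label{sec:compare}
\subsubsection{Constant step size}
Let $\eta_k=\eta$, $\tau_k=\tau$ and $\theta=\min\{1,\beta\eta(\tau-1)\}$. As in \cite{fog}, we now index by total time. We write $w_i(t)$ for the model of device $i$ at time $t=K\tau+s\ge1$, where $0\le s<\tau$. Let $\delta_i$ and $\sigma_i$ be its divergence and noise level in the current period.

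\begin{corollary}[Closed form]\label{cor:closed}
Suppose $b_1=\dots=b_K=0$, and let $u_k=1/\beta+\eta(t-k\tau)$. Then
\begin{equation}\label{eq:closed}
\begin{split}
\E L(w_i(t))-L^\star\lesssim{}&\frac{B^2}{u_0}
+\eta\sum_{k=1}^K\ln\frac{u_{k-1}}{u_k}\sum_jp_{kj}\Big(\theta\tau\delta_{kj}^2+(p_{kj}+\theta)\sigma_{kj}^2\Big)\\
&+\frac{\beta(\eta s\delta_i)^2}{1+\beta\eta s}+\eta\sigma_i^2\ln(1+\beta\eta s).
\end{split}
\end{equation}
The worst-case loss is at least a constant times the two terms on the second line.
\end{corollary}
\begin{IEEEproof}
In the truncated schedule take $a_{K+1,0}=1/\beta$ if $s\ge1$, set all other entries to zero, and use $\gamma_k/u_{k-1}\le\Lambda_k(0)$. The last claim holds because every feasible allocation has $a_{K+1,0}\le1/\beta$.
\end{IEEEproof}

The logarithm of $K$ hidden in the sum is necessary when data moves. For example, let $\theta=1$, $s=0$ and $\delta_{kj}=\delta$, with \eqref{eq:norm} in force. Jensen's inequality and $\bar a_k\le u_k$ give $E_k(a)\ge(\eta\tau\delta)^2/(2u_{k-1})$, so $\cW\gtrsim\eta\tau\delta^2\ln(1+K)$.

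The proof of Theorem~1 of \cite{fog} uses the setting of \cite{adaptive}: exact gradients of fixed $\rho$-Lipschitz losses $L_j$, with $L=\sum_jp_jL_j$ and divergences $\delta_j$. The theorem states that
\begin{equation}\label{eq:old}
L(w_i(t))-L^\star\le\epsilon_0+\rho g_i(s),\qquad g_i(s)=\frac{\delta_i}{\beta}\big((1+\beta\eta)^s-1\big),
\end{equation}
where $\epsilon_0$ is the positive root\footnote{This is the definition in the proof in \cite{fog}. The closed form printed there omits the factor $\rho$.} of
\[
t\omega\eta(1-\beta\eta/2)\,\epsilon^2-\epsilon=\rho\big(Kh(\tau)+g_i(s)\big).
\]
Here $\omega=\min_{0\le k\le K}\|w^k-w^\star\|^{-2}$ and $h(\tau)=\sum_jp_j\big(g_j(\tau)-\eta\tau\delta_j\big)$.

\begin{corollary}[Recovering the earlier bound]\label{cor:old}
In this setting, Theorem~\ref{thm:main}, applied from a suitable aggregation onward, gives a bound that is at most a universal constant times \eqref{eq:old}.
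\end{corollary}
\begin{IEEEproof}
We balance the initial term against the drift accumulated since the chosen aggregation. The calculation is in Appendix~\ref{app:old}.
\end{IEEEproof}

The improvement can be exponential. Both $h(\tau)$ and $g_i(s)$ grow geometrically, whereas the coefficients $\theta\tau$ and $\beta(\eta s)^2/(1+\beta\eta s)$ in \eqref{eq:closed} are at most $\tau$ and $\eta s$.

\subsubsection{Decaying step size}
Linear decay is known to remove the last-iterate logarithm on a single machine \cite{zamani,liu}. It does the same here.

\begin{corollary}[Rate of the last model]\label{cor:decay}
Consider $K\ge\ln(1+\tau)$ periods of length $\tau$, with $p_{kj}=1/n$, $b_k=0$, $\sigma_{kj}\le\sigma$ and $\frac1n\sum_j\delta_{kj}^2\le\delta^2$. Let $\zeta^2=\delta^2+\sigma^2/\tau$. For a suitable $\eta\le1/\beta$, the step sizes $\eta_k=\eta(K+1-k)/K$ give
\[
\E L(w^K)-L^\star\lesssim\frac{\beta B^2}{K\tau}+\frac{\sigma B}{\sqrt{nK\tau}}
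+\min\Big\{\frac{(\beta\zeta^2B^4)^{1/3}}{K^{2/3}},\ \frac{\zeta B}{\sqrt K}\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
Take $a=0$ and put $\gamma=\eta\tau$. For $k<K$ we have $\Lambda_k(0)\le\gamma_k/u_k\le2/(K-k)$, so $\eta_k\Lambda_k(0)\le4\eta/K$. Also $\eta_K\Lambda_K(0)\le(\eta/K)\ln(1+\tau)\le\eta$. Since $u_0\ge\gamma K/2$ and $\gamma_k/u_{k-1}\le\Lambda_k(0)$, the loss is at most a constant times
\[
\frac{B^2}{\gamma K}+\frac{\gamma\sigma^2}{n\tau}+\min\{1,\beta\gamma\}\gamma\zeta^2 .
\]
Let $\gamma$ be the smallest of $\tau/\beta$, $B\sqrt{n\tau/K}/\sigma$ and $\max\{(B^2/(K\beta\zeta^2))^{1/3},B/(\zeta\sqrt K)\}$. The first term is then at least as large as each of the others, and it satisfies the stated bound.
\end{IEEEproof}

The two branches of the minimum are the rates proved for fixed local losses in \cite{wps} and \cite{patel26}, respectively.

\subsection{Choosing the Error Cost}\label{sec:price}
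\subsubsection{Devices with unusual data}
The minimization over allocations cannot be dropped. Let $\beta=B=\eta=1$ and $\tau=2$, with $K\ge2$ periods and no noise or bias. Device~1 has weight $K^{-2}$ and divergence $K^{3/2}$. Two other devices share the remaining weight equally and have divergence $1$. The allocation with $a_{k1}=K^2$ and all other entries zero is feasible, and it gives $\cW\lesssim\ln K$.

The mean-square divergence in this example exceeds $K$. If two devices of equal weight both have divergence $\sqrt K$, the last period alone forces $\cW\gtrsim K$. Any bound that sees only the mean-square divergence is therefore loose by a factor of order $K/\ln K$ on the first network.

\subsubsection{Batch sizes}
The optimization in \cite{fog} uses an error cost proportional to $G^{-1/2}$ for a device with batch size $G$. At fixed step sizes, Theorem~\ref{thm:main} shows that the noise terms instead scale as $G^{-1}$, and that they involve the past batches of all devices. This cost is still tractable.

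\begin{corollary}[Convex error cost]\label{cor:convex}
Fix the periods, step sizes and weights, and let $\sigma_{kj}^2=\sigma^2/G_{kj}$. Then $\cE$ is jointly convex in the batch sizes $G_{kj}>0$, the divergences $\delta_{kj}$ and the biases $b_k$.
\end{corollary}
\begin{IEEEproof}
The functions $x^2/y$ and $1/(xy)$ are convex on the positive quadrant, and $\Lambda_k(x)=\int_0^{\gamma_k}(x+u_k+y)^{-1}dy$. Hence each $E_k$ is jointly convex in these variables and $a$. Minimizing over the fixed polyhedron \eqref{eq:budget} preserves convexity.
\end{IEEEproof}

For weights proportional to the batch sizes, as in \cite{fog}, we do not claim convexity. The noise factor in \eqref{eq:closed} then simplifies to $\sigma^2(1+\theta n_k)/\sum_jG_{kj}$, where $n_k$ devices process data in period $k$. For a fixed amount of data, this bound favors gathering it on fewer devices.

\section{Conclusion and Future Work}
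We determined, up to universal constants, the worst-case loss of every local model under any period-by-period schedule of data movement. The characterization accounts for drift, bias and sampling noise through one convex program.

Three refinements remain. First, our hard instances are high-dimensional, vary their local losses and noise directions over time, and have Lipschitz constants that depend on the schedule. Restricting any of these features may allow smaller bounds. Second, we describe each device by its largest divergence and noise level in a period, which may be wasteful for short bursts. Third, we have not optimized the constants.

\appendices

\section{Proof of Theorem~\ref{thm:main}: Upper Bound}\label{app:upper}
Divide all losses and noises by $\beta$, and multiply the step sizes and allocations by $\beta$. This preserves the iterates and divides both $\cW$ and $\cE$ by $\beta$. We therefore take $\beta=1$ here and in Appendix~\ref{app:lower}, so that $\eta_k\le1\le u_k$. The letter $C$ denotes universal constants, and $\rms{X}=(\E\|X\|^2)^{1/2}$.

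For a convex $1$-smooth function $f$, adding the convexity and smoothness inequalities at $x$ gives
\begin{equation}\label{eq:three}
f(y)-f(z)\le\langle\nabla f(x),y-z\rangle+\tfrac12\|y-x\|^2 .
\end{equation}
For $\eta\le1$, the map $x\mapsto x^+=x-\eta\nabla f(x)$ is nonexpansive and does not increase $f$. Taking $y=x^+$ in \eqref{eq:three} gives
\begin{equation}\label{eq:gd}
\|x^+-z\|^2+2\eta\big(f(x^+)-f(z)\big)\le\|x-z\|^2 .
\end{equation}

\subsection{The Potential}
For $U>0$, let $M_U(w)=\min_z\{L(z)+\|w-z\|^2/(2U)\}$.

\begin{lemma}[Envelope inequalities]\label{lem:env}
Let $U,\alpha,\gamma>0$.
\begin{enumerate}
\item[(a)] $M_U(w)$ is nonincreasing in $U$ and jointly convex in $(U,w)$.
\item[(b)] $M_{U+\alpha}(w+e)\le M_U(w)+\|e\|^2/(2\alpha)$.
\item[(c)] $\E M_U(w+\xi)\le M_U(w)+\E\|\xi\|^2/(2U)$ whenever $\E\xi=0$.
\item[(d)] For all $x,y,z$,
\[
M_U(x)\le L(z)+\frac{\|x-z\|^2+2\gamma(L(y)-L(z))+(\gamma/U)\|x-y\|^2}{2(U+\gamma)} .
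\]
\item[(e)] $L(w)-L^\star\le2(M_1(w)-L^\star)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function being minimized is nonincreasing in $U$ and jointly convex in $(U,w,z)$, which gives (a). For (b) and (c), use the minimizer for $M_U(w)$ as a test point; (b) also uses $\|x+e\|^2/(U+\alpha)\le\|x\|^2/U+\|e\|^2/\alpha$. For (d), use the test point $(Uz+\gamma y)/(U+\gamma)$ and the convexity of $L$ and of the squared norm. For (e), smoothness gives
\[
L(w)\le L(z)+\tfrac12\|\nabla L(z)\|^2+\|w-z\|^2\le2L(z)-L^\star+\|w-z\|^2,
\]
and we minimize over $z$.
\end{IEEEproof}

\subsection{One Period}
Fix a period, condition on the past, and drop the index $k$. Let $w$ and $w^+$ be the aggregates at its start and end. Put
\[
\Phi(x)=x-\eta\nabla L(x),\qquad v(s)=\Phi^s(w),\qquad D_j=\gamma\delta_j+\sigma_j\sqrt{\eta\gamma}.
\]
The next lemma charges any chosen set of devices by their first moment, and the rest by their second moment.

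\begin{lemma}[Splitting the drift]\label{lem:period}
For a set $J$ of devices and a point $z$, let
\[
A=\gamma b+\theta\sum_{j\in J}p_jD_j,\qquad
V=\eta\gamma\sum_jp_j^2\sigma_j^2+\theta\sum_{j\notin J}p_jD_j^2,\qquad
R=\max_{0\le s\le\tau}\|v(s)-z\|.
\]
There is a random point $y$ such that $\E\|w^+-y\|^2\le C(A^2+V)$ and
\begin{equation}\label{eq:period}
\E\big[\|w^+-z\|^2+2\gamma(L(y)-L(z))\big]\le\|w-z\|^2+C(AR+A^2+V).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $y_j(s)=w_j(s-1)-\eta\nabla L_{js}(w_j(s-1))$. Since $\Phi$ is nonexpansive,
\[
\|y_j(s)-v(s)\|\le\|w_j(s-1)-v(s-1)\|+\eta\delta_j .
\]
The noise then adds at most $\eta^2\sigma_j^2$ to the second moment. By induction on $s$,
\begin{equation}\label{eq:drift}
\rms{y_j(s)-v(s)},\ \rms{w_j(s)-v(s)}\ \le\ s\eta\delta_j+\eta\sigma_j\sqrt s\ \le\ D_j .
\end{equation}

\emph{Case 1: $\eta(\tau-1)>1/2$.} Here $\theta>1/2$. For $j\notin J$, set $x_j=w_j(\tau)$ and $\hat y_j=\frac1\tau\sum_{s=1}^\tau\Phi^{\tau-s}(y_j(s))$. For $j\in J$, set $x_j=\hat y_j=v(\tau)$. The function $h_{js}=L_{js}-L$ is $\delta_j$-Lipschitz, and $\sum_jp_jh_{js}$ is $b$-Lipschitz. Hence the numbers $I_j=\eta\sum_{s=1}^\tau\big(h_{js}(v(s))-h_{js}(z)\big)$ satisfy $|I_j|\le D_jR$ and $|\sum_jp_jI_j|\le\gamma bR$. We claim that
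\begin{equation}\label{eq:device}
\E\big[\|x_j-z\|^2+2\gamma(L(\hat y_j)-L(z))\big]\le\|w-z\|^2-2I_j+
\begin{cases}2D_jR,&j\in J,\\ 2D_j^2,&j\notin J.\end{cases}
\end{equation}
For $j\in J$, summing \eqref{eq:gd} along $v$ bounds the left side by $\|w-z\|^2$, which suffices. For $j\notin J$, sum \eqref{eq:gd} with $f=L_{js}$ along $w_j$, and use
\[
L_{js}(y_j(s))\ge L\big(\Phi^{\tau-s}(y_j(s))\big)+h_{js}(v(s))-\delta_j\|y_j(s)-v(s)\|.
\]
By convexity of $L$ and \eqref{eq:drift}, this gives \eqref{eq:device} with remainder $2\gamma\delta_jD_j+\eta\gamma\sigma_j^2\le2D_j^2$.

Let $x=\sum_jp_jx_j$ and $y=\sum_jp_j\hat y_j$. Averaging \eqref{eq:device} gives
\[
\E\big[\|x-z\|^2+2\gamma(L(y)-L(z))\big]\le\|w-z\|^2+4AR+4V.
\]
By \eqref{eq:drift}, $\rms{w^+-x}\le2A$. Both $\rms{x-v(\tau)}$ and $\rms{y-v(\tau)}$ are at most $\sum_{j\notin J}p_jD_j\le\sqrt{2V}$. Thus $\rms{w^+-y}\le2A+2\sqrt{2V}$, and
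\[
\E\|w^+-z\|^2\le\E\|x-z\|^2+4A(R+\sqrt{2V})+4A^2 .
\]
Both conclusions follow.

\emph{Case 2: $\eta(\tau-1)\le1/2$.} Here $\theta=\eta(\tau-1)$. Let $\bar w(s)=\sum_jp_jw_j(s)$ and $\bar y(s)=\sum_jp_jy_j(s)$. For a given slot $s$, write
\[
d_j=\|w_j(s-1)-v(s-1)\|,\qquad
\Delta_j=\|w_j(s-1)-\bar w(s-1)\|\le d_j+\sum_lp_ld_l .
\]
These quantities vanish for $s=1$. Smoothness and \eqref{eq:div} give $\|\bar y(s)-\Phi(\bar w(s-1))\|\le\eta(b+2\sum_jp_jd_j)$. The averaged noise adds at most $\eta^2\sum_jp_j^2\sigma_j^2$ to the second moment. The induction used for \eqref{eq:drift} therefore yields
\begin{equation}\label{eq:F}
\rms{\bar y(s)-v(s)},\ \rms{\bar w(s)-v(s)}\ \le\ F:=\gamma b+2\theta\sum_jp_jD_j+\Big(\eta\gamma\sum_jp_j^2\sigma_j^2\Big)^{1/2}\le2A+3\sqrt V.
\end{equation}
Put $r=\|\bar y(s)-z\|$ and $\psi(x)=\min\{x^2,rx\}$. Apply \eqref{eq:three} to $L_{js}$ twice, with $x=w_j(s-1)$ and with $x=\bar w(s-1)$. The gradients at these points differ by at most $\Delta_j$, so the better of the two bounds gives
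\[
L_{js}(\bar y(s))-L_{js}(z)\le\langle\nabla L_{js}(w_j(s-1)),\bar y(s)-z\rangle+\|\bar y(s)-\bar w(s-1)\|^2+\psi(\Delta_j).
\]
Multiply by $2\eta p_j$ and sum over $j$. The inner products add up to $\|\bar w(s-1)-z\|^2-r^2-\|\bar y(s)-\bar w(s-1)\|^2$. If $s\ge2$, then $\tau\ge2$ and $2\eta\le1$, so
\begin{equation}\label{eq:step}
r^2+2\eta\big(L(\bar y(s))-L(z)\big)\le\|\bar w(s-1)-z\|^2+2\eta br+2\eta\sum_jp_j\psi(\Delta_j).
\end{equation}
For $s=1$, \eqref{eq:step} follows from \eqref{eq:gd} with $f=\sum_jp_jL_{j1}$, and its last term is zero.

For $r>0$, the function $\chi(x)=rx^2/(r+x)$ is convex and increasing on $[0,\infty)$. It satisfies $\chi\le\psi\le2\chi$ and $\chi(2x)\le4\chi(x)$, and hence $\chi(x+x')\le2\chi(x)+2\chi(x')$. Jensen's inequality then gives $\sum_jp_j\psi(\Delta_j)\le8\sum_jp_j\psi(d_j)$, which also holds for $r=0$. Since $\rms r\le R+F$, the Cauchy--Schwarz inequality gives $\E\psi(d_j)\le\min\{D_j^2,(R+F)D_j\}$.

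Now take expectations in \eqref{eq:step}, add the variance of the averaged noise, and sum over $s$. With $y=\frac1\tau\sum_{s=1}^\tau\Phi^{\tau-s}(\bar y(s))$ we have $L(y)\le\frac1\tau\sum_sL(\bar y(s))$. The left side of \eqref{eq:period} is therefore at most $\|w-z\|^2+16A(R+F)+16V$. Also $\rms{w^+-y}\le2F$, and \eqref{eq:F} completes the proof.
\end{IEEEproof}

\subsection{Summing over Periods}
Fix a feasible allocation and set $U_k=\frac12(1+u_k)-\frac14\sum_{l>k}\bar a_l$. By \eqref{eq:budget},
\begin{equation}\label{eq:U}
U_N=1,\qquad U_0\ge\frac{u_0}4,\qquad
U_k^\circ:=U_{k-1}-\frac{\gamma_k}2=U_k-\frac{\bar a_k}4\ge\frac12+\frac{u_k}4 .
\end{equation}
We will show that, conditionally on the past,
\begin{equation}\label{eq:goal}
\E M_{U_k}(w^k)\le M_{U_{k-1}}(w^{k-1})+CE_k(a).
\end{equation}
The upper bound follows by summing over $k$, using $M_{U_0}(w^0)-L^\star\le2B^2/u_0$ and Lemma~\ref{lem:env}(e). We again drop the index $k$ where possible, and write $u=u_k$.

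\emph{Periods with $\gamma\le u$.} Put $U=U_{k-1}$ and $\alpha=\gamma/2+\bar a/4$. From \eqref{eq:U} and $\bar a\le u$ we get
\[
U_k+\gamma=U+\alpha,\qquad\alpha\le U,\qquad\gamma\le2U,\qquad\gamma\le4U_k,\qquad u\le4U.
\]
Let $z$ attain $M_U(w)$ and let $r=\|w-z\|$. Then $\|\nabla L(z)\|=r/U$, so $\|\Phi(x)-z\|\le\|x-z\|+\eta r/U$ for all $x$. Hence $R\le r(1+\gamma/U)\le3r$.

Apply Lemma~\ref{lem:period} with $J=\{j:a_j>u\}$. By Young's inequality and $\alpha\le U$, the right side of \eqref{eq:period} is at most $(1+\alpha/U)r^2+C(A^2U/\alpha+V)$. Lemma~\ref{lem:env}(d), with parameter $U_k$ and $x=w^+$, now gives
\[
\E M_{U_k}(w^+)\le L(z)+\frac{r^2}{2U}+C\Big(\frac{A^2}\alpha+\frac Vu\Big)=M_U(w)+C\Big(\frac{A^2}\alpha+\frac Vu\Big).
\]
Since $4\alpha\ge a_0+\gamma+\theta\sum_{j\in J}p_ja_j$, the Cauchy--Schwarz inequality gives
\[
\frac{A^2}{4\alpha}\le\frac{(\gamma b)^2}{a_0+\gamma}+\theta\sum_{j\in J}\frac{p_jD_j^2}{a_j}.
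\]
By the choice of $J$, it follows that
\[
\frac{A^2}\alpha+\frac Vu\lesssim\frac{(\gamma b)^2}{a_0+\gamma}+\frac{\eta\gamma}u\sum_jp_j^2\sigma_j^2+\theta\sum_jp_j\frac{\gamma^2\delta_j^2+\eta\gamma\sigma_j^2}{a_j+u}.
\]
This is at most $2E_k(a)$, because $u_{k-1}\le2u$ and $\gamma/(x+u)\le2\Lambda_k(x)$ for $x\ge0$.

\emph{Periods with $\gamma>u$.} Here $\gamma>1$, so $\tau\ge2$ and $\theta\ge1/2$. We give each device its own envelope parameter. Let $c_j=\theta a_j/8\ge a_j/16$ and
\[
U^j(s)=U_k^\circ+c_j(1+s/\tau)+\eta(\tau-s)/2,\qquad0\le s\le\tau .
\]
For $s\ge1$, the number $U'=U^j(s-1)-\eta$ is positive by \eqref{eq:U}, and $U^j(s)=U'+\eta/2+c_j/\tau$. Lemma~\ref{lem:env}(d), with its first two points equal to $\Phi(x)$, and \eqref{eq:gd} give $M_{U'}(\Phi(x))\le M_{U'+\eta}(x)$. Parts (b) and (c) then give
\[
\E M_{U^j(s)}(w_j(s))\le\E M_{U^j(s-1)}(w_j(s-1))+\frac{\eta^2\delta_j^2}{\eta+2c_j/\tau}+\frac{\eta^2\sigma_j^2}{2U^j(s)} .
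\]
We have $\gamma+2c_j\ge(a_j+u_{k-1})/8$ and $U^j(s)\ge\big(a_j+u+\eta(\tau-s+1)\big)/16$. Summing over $s$ and using $U^j(0)\ge U_{k-1}$,
\[
\E M_{U^j(\tau)}(w_j(\tau))\le M_{U_{k-1}}(w)+\frac{8(\gamma\delta_j)^2}{a_j+u_{k-1}}+8\eta\sigma_j^2\Lambda_k(a_j).
\]
Finally, $\sum_jp_jU^j(\tau)\le U_k^\circ+\bar a/4=U_k$. Averaging over $j$ with Lemma~\ref{lem:env}(a) proves \eqref{eq:goal}, since $\theta\ge1/2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}: Lower Bound}\label{app:lower}
\subsection{Reduction to Blocks}
For $U\in\{1,2,4,\dots\}$, \emph{block $U$} consists of the consecutive periods with $U\le u_k<2U$. We ignore empty blocks, and write $k_0$ for the first period of the block under discussion. Every other period of the block has $u_{k-1}<2U$. Call an allocation \emph{blockwise} if the sum of $\bar a_k$ over each block $U$ is at most $U$.

We will show that $B^2/u_0$ and the total averaged noise cost are $\lesssim\cW$. For each of the other three parts of \eqref{eq:cost}, we will find a blockwise allocation at which that part, summed over $k$, is $\lesssim\cW$. This suffices. One sixth of the sum of three blockwise allocations is feasible, since $U+U/2+\dots+1<2U$. Moreover, each term of \eqref{eq:cost} is nonincreasing in $a$, and grows by a factor of at most $6$ when $a$ is divided by $6$.

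\subsection{The Instances}
For $g>0$, let $\phi_g(x)=x^2/2$ for $x\le g$, and $\phi_g(x)=gx-g^2/2$ for $x\ge g$. This function is convex and $1$-smooth, has minimum $\phi_g(0)=0$, and satisfies $\phi_g(x)\ge g(x-g)$. Its gradient step is
\[
P(x)=x-\eta g+\eta(g-x)_+=\max\{(1-\eta)x,\ x-\eta g\},
\]
which is convex and nondecreasing, with $P(0)=0$.

In every instance, $L$ is a sum of such functions over finitely many coordinates, each with its own slope $g$. The local losses are $L_{kjs}(w)=L(w)-\langle e_{kj},w\rangle$. In each slot, a coordinate therefore undergoes the map $P$ and then receives an additive \emph{perturbation}, namely its component of $\eta_k(e_{kj}-\xi_{kjs})$. Unless specified otherwise, $w^0$, $e_{kj}$ and $\xi_{kjs}$ are zero. Write $q_{kj}=p_{kj}\delta_{kj}$ and $Q_k=\sum_jq_{kj}$. Condition \eqref{eq:norm} says that
\begin{equation}\label{eq:q}
b_k\le Q_k,\qquad2q_{kj}\le Q_k+b_k .
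\end{equation}
In periods with $Q_k=0$ we always take $e_{kj}=0$.

\subsection{Initial Distance, Averaged Noise and Bias}
Suppose a coordinate rests at $0$ until it receives perturbations whose total, weighted by the aggregation weights, is $m>0$. Suppose also that the step sizes after the first perturbation sum to at most $h-1$. Since $P(x)\ge x-\eta g$, the final value is at least $m-g(h-1)$. With $g=m/(2h)$, the final loss in this coordinate is at least
\begin{equation}\label{eq:push}
g(m-gh)=m^2/(4h).
\end{equation}

\emph{Initial distance.} Starting one coordinate at $B$ gives $\cW\ge B^2/(4u_0)$.

\emph{Averaged noise.} As in \cite{grimmer,condat}, give each triple $(k,j,s)$ its own coordinate, and let $\xi_{kjs}$ be $\pm\sigma_{kj}$ along it, with an independent uniform sign. With probability $1/2$, \eqref{eq:push} applies with $m=\eta_kp_{kj}\sigma_{kj}$ and $h=u_k+\eta_k(\tau_k-s)$. Since $\sum_s\eta_k/h\ge\Lambda_k(0)$, we obtain at least $1/8$ of the averaged noise cost.

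\emph{Bias.} Use two coordinates per block, one for period $k_0$ and one for all its other periods. Let $e_{kj}$ be $b_k\delta_{kj}/Q_k$ times the unit vector of the relevant coordinate. By \eqref{eq:q}, this satisfies \eqref{eq:div}. Let $m$ be the sum of $\gamma_kb_k$ over the periods $k>k_0$ of the block. By \eqref{eq:push}, the two coordinates have total loss at least
\[
\frac{(\gamma_{k_0}b_{k_0})^2}{4(\gamma_{k_0}+2U)}+\frac{m^2}{8U}.
\]
Set $a_{k_00}=U/2$, and divide another $U/2$ among the other periods of the block in proportion to $\gamma_kb_k$. The bias cost of the block is then at most $16$ times this loss. The losses of different blocks add.

\subsection{Pulses}
The two drift terms vanish when $\tau_k=1$. For $\tau_k\ge2$ we break them into \emph{pulses}. A pulse $\pi=(k,j,\nu)$ belongs to device $j$, and its \emph{window} consists of the last $\nu$ slots of period $k$. There are two types.
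\begin{itemize}
\item The \emph{divergence pulse} of $(k,j)$ has $\nu=\tau_k$ and amplitude $d_\pi=\gamma_k\delta_{kj}/32$.
\item The \emph{noise pulses} of $(k,j)$ have $\nu\in\{2\cdot4^r:r=0,1,\dots\}$ with $\frac14\min\{\tau_k,1/\eta_k\}<\nu\le\tau_k$, and amplitude $d_\pi=\eta_k\sigma_{kj}\sqrt\nu/32$. There is at least one, and the longest has $4\nu>\tau_k$.
\end{itemize}
For both types, define
\[
\vartheta_\pi=\frac{\eta_k(\nu-1)}{1+\eta_k(\nu-1)},\qquad m_\pi=p_{kj}\vartheta_\pi,\qquad H_\pi=u_k+\eta_k\nu .
\]
Since $\eta_k(\nu-1)\ge\eta_k\nu/2\ge\theta_k/8$, we have
\begin{equation}\label{eq:mass}
\theta_kp_{kj}/9\le m_\pi\le1,\qquad u_k\le H_\pi\le u_{k-1}.
\end{equation}
Fix one type, and discard the pulses with $m_\pi d_\pi=0$. A \emph{group} is a set $\cS$ of pulses from one block $U$, together with a level $\lambda>0$, such that
\[
Y_\cS(\lambda):=\sum_{\pi\in\cS}m_\pi(d_\pi-\lambda H_\pi)_+\ \ge\ \lambda U .
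\]
Its \emph{value} is $\lambda Y_\cS(\lambda)/9$ if all its pulses lie in period $k_0$, and $\lambda^2U/9$ otherwise. In both cases the value is at least $\lambda^2U/9$.

\begin{lemma}[Realizing groups]\label{lem:groups}
For any family of disjoint groups of one type, $\cW$ is at least the sum of their values.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: thinning.} In each group, and for each $(k,j)$, retain only the longest pulse with $d_\pi>\lambda H_\pi$, if there is one. Shorter pulses of $(k,j)$ have smaller mass. Their amplitudes sum to at most $d_\pi$, since successive amplitudes double. Hence
\begin{equation}\label{eq:thin}
Y_\cS(\lambda)\le\sum_{\pi\in\cS\text{ retained}}m_\pi(2d_\pi-\lambda H_\pi).
\end{equation}

\emph{Step 2: the instance.} Give each group a coordinate with slope $g=\lambda/3$. For a retained pulse, let $S_s$ be the total perturbation that its device receives in that coordinate during the first $s$ slots of its window. Write $x_-=\max\{-x,0\}$. We choose centered perturbations, independent across periods, such that
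\begin{equation}\label{eq:S}
\frac1{\nu-1}\sum_{s=1}^{\nu-1}\E(S_s)_-\ge2d_\pi .
\end{equation}

For a noise pulse, let the noise of its device be $\pm\sigma_{kj}$ along the group's coordinate during the first half of the window, with independent uniform signs. These half-windows are disjoint for distinct pulses of $(k,j)$, so the variance bound holds. A sum $X$ of $l$ independent signs has $\E X^4\le3l^2$, and H\"older's inequality gives $\E|X|\ge\sqrt{l/3}$. Thus $\E(S_s)_-\ge\frac12\eta_k\sigma_{kj}\sqrt{\nu/6}$ for $s\ge\nu/2$. This covers at least half of the terms in \eqref{eq:S}, which follows because $4\sqrt6<16$.

For divergence pulses, drop the index $k$. Let $o_j$ be the unit vector of the coordinate of device $j$'s retained pulse, or zero if it has none. With independent uniform signs $\varepsilon_j$ and $\kappa=1-b/Q$, set
\[
e_j=\frac{\delta_j}2\Big(\varepsilon_jo_j-\kappa\sum_l\frac{q_l}Q\varepsilon_lo_l\Big).
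\]
Then $\|e_j\|\le\delta_j$ and $\|\sum_jp_je_j\|\le(1-\kappa)Q/2\le b$. Every choice of signs gives an admissible problem, so $\cW$ is at least the loss averaged over the signs. By \eqref{eq:q}, $\kappa q_j/Q\le(1-b^2/Q^2)/2\le1/2$. For $o_j\ne0$, therefore,
\[
\E|\langle e_j,o_j\rangle|\ge\E\,\varepsilon_j\langle e_j,o_j\rangle=\frac{\delta_j}2\Big(1-\frac{\kappa q_j}Q\Big)\ge\frac{\delta_j}4 .
\]
By symmetry $\E(S_s)_-\ge s\eta\delta_j/8$, which gives \eqref{eq:S}.

\emph{Step 3: one pulse.} Suppose a device enters the window of its retained pulse at a deterministic value $x\ge0$. Let $x(s)$ be its value after $s$ slots of the window, and let $\Pi=\eta\sum_{s=0}^{\nu-1}(g-x(s))_+$. The formula for $P$ gives $x(s)\le x+\Pi+S_s$, and so $(g-x(s))_+\ge(S_s)_--x-\Pi$. Summing over $1\le s\le\nu-1$ and using \eqref{eq:S}, we get $\E\Pi\ge\eta(\nu-1)(2d_\pi-x-\E\Pi)$. Therefore
\begin{equation}\label{eq:pulse}
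\E x(\nu)=x-\eta\nu g+\E\Pi\ge x-\eta\nu g+\vartheta_\pi(2d_\pi-x).
\end{equation}

\emph{Step 4: one coordinate.} Fix a group. Let $X_k$ be the expectation of its coordinate of $w^k$, and let $Z_k=X_k-gu_k$. Its expected final loss is at least $g(X_N-g)=gZ_N$.

Since $P$ is convex and nondecreasing, a device's value at the end of a period is a convex function of its starting value and its perturbations. By Jensen's inequality and independence across periods, we may bound $X_k$ from below by starting period $k$ at the deterministic value $X_{k-1}$. By Jensen's inequality again, each device then ends with mean at least $P^{\tau_k}(X_{k-1})$. Inductively, this is at least $\max\{0,X_{k-1}-\gamma_kg\}$. Thus $X_k\ge0$, and $Z_k$ is nondecreasing.

A device with a retained pulse of the group receives no perturbation in this coordinate between the start of the period and the start of its window. It therefore enters the window at $x=P^{\tau_k-\nu}(X_{k-1})$, which satisfies
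\[
\max\{0,\ X_{k-1}-\eta_k(\tau_k-\nu)g\}\le x\le X_{k-1}.
\]
In period $k_0$ we have $x=0$. Since $\eta_k\nu/\vartheta_\pi\le2+\eta_k\nu\le2H_\pi$ and $2g\le\lambda$, the right side of \eqref{eq:pulse} is then at least $\vartheta_\pi(2d_\pi-\lambda H_\pi)$. Let $\cS_k$ be the set of retained pulses of the group in period $k$. Averaging over the devices gives
\begin{equation}\label{eq:Z}
Z_{k_0}\ge\sum_{\pi\in\cS_{k_0}}m_\pi(2d_\pi-\lambda H_\pi)-2gU,\qquad
Z_k-Z_{k-1}\ge\sum_{\pi\in\cS_k}m_\pi(2d_\pi-X_{k-1})\quad(k>k_0).
\end{equation}
Suppose first that $X_{k-1}\le\lambda U$ for every $k>k_0$ with $\cS_k\ne\emptyset$. This includes the case where all pulses lie in period $k_0$. Since $U\le H_\pi$, \eqref{eq:thin} and \eqref{eq:Z} give $Z_N\ge Y_\cS(\lambda)-2gU\ge Y_\cS(\lambda)/3$. Otherwise $X_{k-1}>\lambda U$ for some $k>k_0$ in the block, and $Z_N\ge Z_{k-1}\ge\lambda U-2gU=\lambda U/3$. In both cases $gZ_N$ is at least the value of the group. Summing over the coordinates proves the lemma.
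\end{IEEEproof}

\subsection{Water-Filling}
Let $\cP$ be the set of pulses of the fixed type in block $U$, and assume that it is nonempty. Let $\lambda_*>0$ be the unique solution of $Y_\cP(\lambda)=\lambda U$, and put
\[
a_\pi=(d_\pi/\lambda_*-H_\pi)_+,\qquad\mu_\pi=m_\pi H_\pi,\qquad\lambda_\pi=\min\{d_\pi/H_\pi,\lambda_*\}.
\]
Separating the pulses with $d_\pi>\lambda_*H_\pi$ from the others gives
\begin{equation}\label{eq:water}
\sum_{\pi\in\cP}m_\pi a_\pi=U,\qquad
\Psi_U:=\sum_{\pi\in\cP}\frac{m_\pi d_\pi^2}{a_\pi+H_\pi}=\lambda_*^2U+\sum_{\pi\in\cP}\mu_\pi\lambda_\pi^2 .
\end{equation}
We bound $\Psi_U$ with two families of groups. The first is the single group $(\cP,\lambda_*)$, whose value is at least $\lambda_*^2U/9$.

For the second, fix an integer $r\ge0$ and consider the pulses with $2^{-r-1}\lambda_*<\lambda_\pi\le2^{-r}\lambda_*$. Write $\mu(\cS)=\sum_{\pi\in\cS}\mu_\pi$. Make each pulse with $\mu_\pi\ge U$ a singleton. Pack the rest greedily into sets with $U\le\mu(\cS)<2U$, leaving a remainder of weight less than $U$. At level $\lambda=2^{-r-2}\lambda_*$, each singleton and each packed set is a group, because $Y_\cS(\lambda)\ge\lambda\mu(\cS)\ge\lambda U$.

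If such a group has $\mu(\cS)\ge2U$, it is a singleton with $H_\pi\ge2U$, so it lies in period $k_0$ by \eqref{eq:mass}. Every one of these groups therefore has value at least
\[
\frac{\lambda^2\mu(\cS)}{18}\ge\frac1{288}\sum_{\pi\in\cS}\mu_\pi\lambda_\pi^2 .
\]
Over all $r$, the remainders contribute at most $\frac43\lambda_*^2U$ to the last sum in \eqref{eq:water}. Hence $\Psi_U$ is at most $21$ times the value of the first family plus $288$ times the total value of the second. Applying Lemma~\ref{lem:groups} to each family, taken over all blocks, gives
\begin{equation}\label{eq:Psi}
\sum_U\Psi_U\le309\,\cW .
\end{equation}

Let $a_{kj}$ be one ninth of the largest $a_\pi$ among the pulses of $(k,j)$, or zero if there are none. By \eqref{eq:mass} and \eqref{eq:water}, this allocation is blockwise. For a divergence pulse $H_\pi=u_{k-1}$, so
\[
\frac{\theta_kp_{kj}(\gamma_k\delta_{kj})^2}{a_{kj}+u_{k-1}}\lesssim\frac{m_\pi d_\pi^2}{a_\pi+H_\pi}.
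\]
For noise pulses, let $\nu_0$ be the shortest window length of $(k,j)$. Either $\nu_0=2$ or $\nu_0\le1/\eta_k$, so $\eta_k\nu_0\le2\le2u_k$. The interval $[0,\gamma_k]$ is covered by $[0,\eta_k\nu_0]$ and the intervals $[\eta_k\nu,4\eta_k\nu]$, where $\nu$ ranges over the window lengths. Hence
\[
\Lambda_k(x)=\int_0^{\gamma_k}\frac{dy}{x+u_k+y}\le6\sum_\nu\frac{\eta_k\nu}{x+u_k+\eta_k\nu},
\qquad\text{and so}\qquad
\theta_k\eta_kp_{kj}\sigma_{kj}^2\Lambda_k(a_{kj})\lesssim\sum_{\pi\text{ of }(k,j)}\frac{m_\pi d_\pi^2}{a_\pi+H_\pi}.
\]
By \eqref{eq:Psi}, each drift cost is $\lesssim\cW$ at a blockwise allocation. This proves $\cE\lesssim\cW$.

\subsection{Lipschitz Losses and Local Models}
Each instance can visit only finitely many points. Replace each $\phi_g$ by its tangent line to the left of a negative number below all visited values. This preserves convexity, smoothness, the minimizer and the iterates, and makes all losses Lipschitz.

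An instance for the truncated schedule of device $i$ also extends to the original last period. By \eqref{eq:norm} for that period, some $\kappa\in[0,1]$ satisfies $|q_i-\kappa\sum_{j\ne i}q_j|\le b$. Give each device $j\ne i$ the vector $e_j=-\kappa(\delta_j/\delta_i)e_i$, or zero if $\delta_i=0$. Then \eqref{eq:div} holds with the original weights, and the model of device $i$ is unchanged. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:old}}\label{app:old}
We may assume $\delta_j\le2\rho$, since lowering $\delta_j$ to $2\rho$ keeps it valid and only reduces \eqref{eq:old}. Put $R=\omega^{-1/2}$, $\gamma=\eta\tau$ and $\zeta^2=\sum_jp_j\delta_j^2\le2\rho\sum_jp_j\delta_j$. For $0\le m\le K$, apply Theorem~\ref{thm:main} from $w^{K-m}$ onward, with the allocation of Corollary~\ref{cor:closed}. Each completed period has $u_{k-1}\ge\gamma$, so
\[
L(w_i(t))-L^\star\lesssim F(m)+\eta s\delta_i^2,\qquad F(m)=\frac{R^2}{1/\beta+m\gamma+\eta s}+m\theta\gamma\zeta^2 .
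\]
Since $g_i(s)\ge\eta s\delta_i$, we have $\eta s\delta_i^2\le2\rho g_i(s)$. It remains to show that $\min_mF(m)\lesssim\epsilon_0$.

The equation for $\epsilon_0$ gives $\epsilon_0\ge R^2/(\eta t)$, which settles the case $K=0$. It also gives $\epsilon_0^2\ge R^2\rho Kh(\tau)/(\eta t)$. The binomial theorem shows that $h(\tau)\ge\frac12\beta\eta^2\tau(\tau-1)\sum_jp_j\delta_j$. For $K\ge1$ we have $t\le2K\tau$, and therefore
\[
\epsilon_0\ge R\zeta\sqrt{\beta\eta(\tau-1)/8}.
\]
Let $m_*=R/(\gamma\zeta\sqrt\theta)$, read as infinite if the denominator vanishes. There are three cases.
\begin{itemize}
\item If $m_*\ge K$, then $F(K)\le2R^2/(K\gamma)\le4R^2/(\eta t)$.
\item If $1\le m_*<K$, then $F(\lceil m_*\rceil)\le3R\zeta\sqrt\theta\le3R\zeta\sqrt{\beta\eta(\tau-1)}$.
\item If $m_*<1$, then $\tau\ge2$, $F(0)\le\beta R^2$ and $F(1)\le2\gamma\zeta^2$. The smaller of the two is at most $R\zeta\sqrt{2\beta\gamma}\le2R\zeta\sqrt{\beta\eta(\tau-1)}$.
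\end{itemize}
In each case the bound is at most a constant times $\epsilon_0$. \hfill$\blacksquare$

\end{document}
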